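# The sample complexity of the mediation proportion in the multi-exposure-to-multi-mediator model

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaging genetic studies often record more genetic exposures and imaging mediators than subjects. The multi-exposure-to-multi-mediator (MEMM) model of Wang, Slud and Ma describes such data through two sparse aggregators, and its main output is the mediation proportion. We determine how many subjects any method needs to estimate this proportion. We assume sub-Gaussian data with an unknown, well-conditioned covariance, a positive indirect effect bounded away from zero, and a nonnegative direct effect. We also assume that the mediator loading is bounded away from being an eigenvector of the mediator covariance.

With $d$ exposures, $d$ mediators and $s$-sparse loadings, where $s$ exceeds an absolute constant, the sample complexity has order $s\log(1+d^{4/5}/s)$. The usual sample size $s\log d$ is therefore optimal for $s\le d^{4/5-\epsilon}$, while sparsity is unnecessary once the number of subjects satisfies $n\gg d^{4/5}$. Without sparsity, the minimax mean squared error has order $\min\{1,\ 1/n+d^4/n^5\}$ and is attained in linear time. We also obtain sharp rates in three regimes with unequal dimensions. The lower bounds rest on a total variation inequality for Gaussian models whose low-order covariance products agree.

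## 1. Introduction

A central question in imaging genetics is what fraction of a genetic effect on a disorder passes through the brain. Wang, Slud and Ma [1] address it with the MEMM model, in which one linear combination of $m$ exposures acts on the outcome directly and through one linear combination of $q$ mediators. They fit sparse loadings by penalized least squares.

Their penalties are calibrated to the scale $\sqrt{s\log d/n}$, which is small only when $n\gg s\log d$. Their examples have at most $n$ exposures and mediators, and for larger problems they advise preliminary screening. (Their consistency theorem is in a supplement that we have not consulted and do not use.) It is natural to ask how far these restrictions can be relaxed.

Related work falls into three classes. The first assumes low dimension or sparsity. Zhao [2] studies the same pair of structural equations in fixed dimension, and [3, 4, 5] treat high-dimensional mediation with sparse coefficients. The second drops sparsity but uses covariance information. Lahiry, Mukherjee and Sur [6] obtain root-$n$ inference for one exposure and $q\asymp n$ mediators whose error covariance is known.

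The third class concerns dense regression with unknown covariance, where the range of consistency ends at $d=n^{1+o(1)}$. Verzelen and Gassiat [7] show that explained variance cannot be estimated consistently when $d\ge n^{1+\epsilon}$. Kong and Valiant [8] quantify the attainable accuracy using unbiased estimates of the moments $\beta^\top\Sigma^k\beta$; see also [9]. Lu [10] finds the minimax rate for a linear functional when $d\asymp n$. We know of no minimax result for the mediation proportion in the MEMM model with unknown covariance.

In this paper we show that the range of consistency in the MEMM model extends further. Under Assumptions 1 and 2 below, dense loadings permit consistent estimation exactly when $d=o(n^{5/4})$. For $s$-sparse loadings with $s$ above a constant, the sample complexity is $s\log(1+d^{4/5}/s)$. The exponent comes from a particular feature of the model: the same loading describes how the mediators respond to the exposures and how they act on the outcome.

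Our estimators combine this feature with covariance products of the kind used in [8]. Moment matching appears in the lower bounds of [7, 8], and the principle that invariant moments govern sample complexity is familiar from orbit recovery [11]. Our formula also resembles the sparse detection rate $s\log(1+\sqrt d/s)$ of [12]. The main technical step here is Proposition 2, which gives each unmatched moment its exact power of $n$, $m$ and $q$, and which allows sparse priors.

Section 2 gives the model, the estimator and the theorems. Section 3 constructs least favorable examples and derives the lower bounds. Section 4 discusses limitations, and the appendices contain the remaining proofs.

## 2. Method

### 2.1 The model and the minimax risk

We observe $n$ independent copies of $Z=(Y,X,M)\in\mathbb R^{1+m+q}$, where $q\ge2$. Write $\Gamma=\operatorname{Cov}(Z)$, $\Sigma=\operatorname{Cov}(X)$ and $S=\operatorname{Cov}(M)$. Fix a known constant $K\ge20$.

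**Assumption 1 (MEMM model).** There are unit vectors $a,b$, each with at most $s$ nonzero entries, such that
$$
\mathbb E(M\mid X)=\alpha(a^\top X)\,b,\qquad Y=\gamma\,a^\top X+\eta\,b^\top M+\varepsilon_Y .
$$
The error $b^\top M-\alpha a^\top X$ is independent of $X$, and $\varepsilon_Y$ is independent of $(X,M)$. The vector $Z$ is centered, $\Gamma\succeq K^{-1}I$, and $\mathbb Ee^{u^\top Z}\le e^{K\|u\|^2/2}$ for all $u$.

This is Assumption 4 of [1] with uniform constants.

**Assumption 2 (Nondegenerate pathway).** We have $\alpha,\eta\ge1/K$, $\gamma\ge0$, and
$$
\kappa:=\|(I-bb^\top)Sb\|\ge1/K .
$$

The signs follow the convention of [1]. The condition on $\kappa$ is additional, and says that $b$ is not a principal component of $M$. The mediator directions orthogonal to $b$ are then correlated with $b^\top M$ but not with $X$ or $\varepsilon_Y$, so they act as instruments. In the simulations of [1], $\kappa>0$ exactly when the mediator errors are correlated.

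With total effect $\tau=\gamma+\alpha\eta$, the mediation proportion is $\pi=\alpha\eta/\tau\in(0,1]$. Its minimax risk is
$$
R_n(m,q,s)=\inf_{\hat\pi}\,\sup\,\mathbb E(\hat\pi-\pi)^2,
$$
where the supremum is over all laws satisfying Assumptions 1 and 2. Taking $s\ge\max(m,q)$ removes the sparsity constraint. Implied constants may depend on $K$, and on $\epsilon$ where it appears.

### 2.2 Estimation by products of covariances

Put $g=\operatorname{Cov}(X,Y)$, $c=\operatorname{Cov}(M,Y)$, $B=\operatorname{Cov}(M,X)$, $\mu=(\alpha/\tau)b$ and $h=g^\top\Sigma^{-1}g$. Define
$$
G_k=c^\top S^kc,\qquad J_k=c^\top S^k\mu,\qquad H_k=\mu^\top S^k\mu .
$$

**Proposition 1 (Identification without matrix inversion).** *Under Assumptions 1 and 2,*
$$
B=\mu g^\top,\qquad c=(\lambda I+\zeta S)\mu,\qquad\text{where }\lambda=h(1-\pi),\quad \zeta=\pi/H_0. \tag{1}
$$
*Consequently*
$$
\pi=H_0\,\frac{G_0H_0-J_0^2}{J_1H_0-J_0H_1}=H_0\,\frac{G_1J_0-G_0J_1}{J_0J_2-J_1^2}. \tag{2}
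$$
*All quantities in (1) and (2) are bounded. The two denominators, $\|g\|$, $H_0$, $J_0$ and $\zeta$ are bounded away from zero. The bounds depend only on $K$.*

*Proof.* Since $K^{-1}I\preceq\Gamma\preceq KI$, we have $\alpha,\gamma,\eta\le K$ and $\tau\ge K^{-2}$. The model gives
$$
g=\tau\Sigma a,\qquad B=\alpha\,ba^\top\Sigma,\qquad c=\gamma\alpha(a^\top\Sigma a)b+\eta Sb .
$$
These identities prove (1) and the bounds on $\|g\|$, $H_0$ and $\zeta$. Taking inner products in (1) gives
$$
G_k=\lambda J_k+\zeta J_{k+1},\qquad J_k=\lambda H_k+\zeta H_{k+1}. \tag{3}
$$
Hence $J_0\ge\zeta H_0/K$, and $J_1H_0-J_0H_1=\zeta(H_0H_2-H_1^2)=\zeta H_0^2\kappa^2$. In an eigenbasis of $S$ with eigenvalues $\sigma_i$,
$$
J_0J_2-J_1^2=\frac12\sum_{i,j}\mu_i^2\mu_j^2(\lambda+\zeta\sigma_i)(\lambda+\zeta\sigma_j)(\sigma_i-\sigma_j)^2\ge(\zeta/K)^2H_0^2\kappa^2 .
$$
By (3), both fractions in (2) equal $\zeta$. ∎

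**Algorithm 1.**

1. Estimate the following products for the values of $k$ needed in (2):
$$
g^\top g,\qquad c^\top S^kc=G_k,\qquad c^\top S^kBg=\|g\|^2J_k,\qquad g^\top B^\top S^kBg=\|g\|^4H_k .
$$
Within each product, replace every factor by its empirical second moment on a separate, equally sized batch of subjects.
2. Solve for $G_k,J_k,H_k$ and substitute into either formula in (2).
3. At every stage, clip each estimate, including each denominator, to the range given by Proposition 1. Clip the result to $[0,1]$.

Evaluating the products from right to left takes $O(n(m+q))$ operations.

### 2.3 Sample complexity and minimax rates

**Theorem 1 (Sample complexity).** *There are absolute constants $\delta>0$ and $s_0$ with the following properties. Let $s_0\le s\le d$ and*
$$
n^*=s\log\bigl(1+d^{4/5}/s\bigr).
$$

(i) *If $n\le\delta n^*$, then $R_n(d,d,s)\ge\delta$.*

(ii) *Along any sequence with $n/n^*\to\infty$, we have $R_n(d,d,s)\to0$.*

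**Theorem 2 (Minimax rates).** *Let $s\ge n\ge2$ and fix $\epsilon\in(0,1)$. Then $R_n(m,q,s)\asymp\min\{1,\rho\}$ in each of the following cases.*

| Case | Dimensions | $\rho$ |
|---|---|---|
| (i) | $m=q=d$ | $1/n+d^4/n^5$ |
| (ii) | $m,q\ge n^{1+\epsilon}$ | $m^2q/n^4+mq^2\min(m,q)/n^5$ |
| (iii) | $m\le n$ | $1/n+q^2/n^3$ |
| (iv) | $q\le n^{1-\epsilon}$ | $1/n+m/n^2$ |

*Algorithm 1 attains the rate in cases (i)–(iii).*

**Theorem 3 (Both structural conditions are needed).** *Fix $\epsilon\in(0,1)$ and let $m=q=d$. Enlarge the model in either of two ways:*

(a) *Drop the condition on $\kappa$.*

(b) *Replace $\eta b$ in the outcome equation by an arbitrary $s$-sparse vector $\beta$, and put $\eta=\beta^\top b$.*

*There are $\delta>0$ and $s_0$, depending only on $\epsilon$, such that the minimax risk over the enlarged model is at least $\delta$ whenever $s_0\le s\le d^{1-\epsilon}$ and $n\le\delta s\log d$.*

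*Proof of Theorems 1–3.* See Section 3.2 for the lower bounds and Appendix A for the upper bounds. ∎

**Remark 1 (The loadings remain unknown).** When $n\ll s\le d\ll n^{5/4}$, the proportion is estimable but the loadings are not. To see this, pad the base model of Section 3.1 with independent noise and randomly rotate its first $s$ exposures. Then $a$ is uniform on a sphere, so $\mathbb Ee^{s(u^\top a)^2/4}\le\sqrt2$ for every fixed unit vector $u$. Each sample law has Kullback–Leibler divergence $O(n)$ from the standard Gaussian law. The Donsker–Varadhan inequality therefore gives $\mathbb E(\hat a^\top a)^2\lesssim n/s$ for every unit-vector estimator $\hat a$. The same argument applies to $b$.

**Remark 2 (A jump at $q\approx n$).** Let $m=n^{3/2}$ and impose no sparsity. The risk has order $n^{-1/2}$ when $q=n^{1-\epsilon}$, but it is bounded away from zero when $q=n^{1+\epsilon}$.

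## 3. Least favorable examples

### 3.1 Settings

We first build a Gaussian MEMM model of fixed dimension $1+N_X+N_M$, called the *core*. We then hide it among many coordinates.

**The core.** Let $D_N$ be diagonal with equally spaced entries $2=\sigma_1<\dots<\sigma_N=3$, and let $D_1=2$. Given vectors $g,\mu$ with positive entries and a number $t\in(0,1)$, define the covariance of the core by
$$
\operatorname{Var}Y=2,\quad \Sigma=D_{N_X},\quad S=D_{N_M},\quad \operatorname{Cov}(X,Y)=g,\quad B=\mu g^\top,\quad c=(\lambda I+\zeta S)\mu,
$$
where $\lambda=h(1-t)$ and $\zeta=t/H_0$.

Direct substitution shows that $Y-(1-t)g^\top\Sigma^{-1}X-\zeta\mu^\top M$ is uncorrelated with $(X,M)$. So whenever this covariance is positive definite, the Gaussian core satisfies the MEMM equations with
$$
\tau=\|\Sigma^{-1}g\|,\quad \alpha=\tau\|\mu\|,\quad \eta=t/\|\mu\|,\quad \gamma=(1-t)\tau,\quad \pi=t .
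$$

The *base model* has $g_j^2=1/(16N_X)$, $\mu_j^2=1/N_M$ and $t=1/8$. We mark its values by $\circ$. It has $h\le1/32$ and $\|c\|\le13/32$. The off-diagonal part of its covariance therefore has operator norm at most $\|g\|+\|c\|+\|g\|\|\mu\|\le29/32$, and all eigenvalues lie in $(1,4)$. Also $\alpha\ge1/12$, $\eta=1/8$ and $\gamma>0$, and $\kappa^2\ge1/12$ if $N_M\ge2$.

Thus every core near the base model meets the bounds in Assumptions 1 and 2, except that $\kappa=0$ when $N_M=1$. All curves below are restricted to a short compact interval on which this holds.

**Hiding the core.** Let $\Gamma_t\succ I$ be a continuously differentiable curve of core covariances. Choose a nonempty set $\mathcal A\subseteq\{X,M\}$ of *hidden* blocks and an integer $L\ge1$. Put $r=\max(N_X,N_M)+L$, $d_X=m$ and $d_M=q$. Suppose that $r\le s\le d_A$ for $A\in\mathcal A$, and set
$$
\nu=\lfloor s/r\rfloor,\qquad p_A=\lfloor d_A/(r\nu)\rfloor .
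$$

For each hidden block $A$, draw a $d_A\times r$ matrix $V_A$ as follows. Form $\nu$ disjoint groups of rows, each consisting of $p_A$ slots of $r$ rows. In each group, choose one slot uniformly and fill it with $O/\sqrt\nu$, where $O$ is a Haar-distributed orthogonal $r\times r$ matrix. All choices are independent, and all other rows are zero. Then $V_A^\top V_A=I$ exactly, and $V_A$ has at most $s$ nonzero rows.

Let $\Pi_A$ project onto the core coordinates of hidden block $A$. Let $\Pi_0$ project onto the remaining, *visible*, core coordinates. Put
$$
\Lambda=\Lambda_t=\Gamma_t-\sum_{A\in\mathcal A}\Pi_A\succ0 .
$$
For each subject, draw $\xi\sim N(0,\Lambda)$ and extend each hidden part $\xi_A$ to $\mathbb R^r$ by zeros. We observe the visible coordinates of $\xi$ and, for each hidden block, $V_A\xi_A+W_A$ with independent $W_A\sim N(0,I)$. A block that is not hidden is padded with independent standard normals.

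Given the matrices $V_A$, a rotation within each block turns the covariance of a subject into $\Gamma_t\oplus I$. The path coefficients and $\kappa$ are those of the core, and the loadings are $s$-sparse. Let $\bar P_t$ be the law of $n$ subjects who share the random matrices $V_A$.

### 3.2 Results

For a word $w=w_1\cdots w_k$ with letters in $\mathcal A$, let $k_A$ count the letters equal to $A$. Define
$$
F_w(t)=\Pi_0\Lambda\Pi_{w_1}\Lambda\cdots\Pi_{w_k}\Lambda\Pi_0,\qquad
\mathcal I(w)=n^{k+1}\prod_{A:\,k_A\ge1}d_A^{-1}\min(d_A,s^2)^{1-k_A}.
$$
For the empty word, $F_\emptyset=\Pi_0\Lambda\Pi_0$.

**Proposition 2 (Information in unmatched products).** *Suppose $F_\emptyset$ is constant in $t$. Let $\mathcal W$ consist of all words of length $L$ and all shorter words with nonconstant $F_w$. Put*
$$
\mathcal I_*=\max_{w\in\mathcal W}\mathcal I(w)+\frac1n\max_{1\le|w|\le L}\mathcal I(w).
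$$
*There are $C$ and $s_0$, depending only on the curve and $L$, such that for $s\ge s_0$,*
$$
\operatorname{TV}(\bar P_t,\bar P_{t'})^2\le Ce^{Cn/s}\,\mathcal I_*\,(t-t')^2 .
$$

*Proof.* See Appendix B. ∎

Suppose the curve lies in the model under study and has $\pi=t$. Le Cam's testing argument bounds the minimax risk below by $(t-t')^2(1-\operatorname{TV})/8$. Choosing $|t-t'|$ so that the bound of Proposition 2 gives $\operatorname{TV}\le1/2$, we obtain
$$
\text{minimax risk}\ \gtrsim\ \min\{1,\ e^{-Cn/s}/\mathcal I_*\}. \tag{4}
$$
It remains to change $\pi$ while keeping the informative products $F_w$ fixed.

**A three-parameter family.** Let $L\ge2$, $N_M=L+1$ and $N_X\in\{1,L+1\}$. Prescribe $(t,h,H_0)$ near their base values. This determines $\lambda$ and $\zeta$. Solve for the numbers $\mu_j^2$ in
$$
\sum_j\mu_j^2=H_0,\qquad \sum_j\mu_j^2(\lambda+\zeta\sigma_j)=J_0^\circ,\qquad
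\sum_j\mu_j^2(\lambda+\zeta\sigma_j)^2\sigma_j^k=G_k^\circ\quad(0\le k\le L-2).
$$
The coefficients are polynomials in $\sigma_j$ of exact degrees $0,\dots,L$, so the system is nonsingular.

Similarly, a Vandermonde system determines the numbers $g_j^2$ so that $g^\top\Sigma^{-1}g=h$ while $g^\top\Sigma^kg$ keeps its base value for $0\le k\le N_X-2$. Both solutions are smooth and positive near the base model.

Now take $N_X=L+1$ and hide both blocks. Because $B$ has rank one, $F_w$ factors over the maximal runs of equal letters in $w$. A run of $j$ letters $X$ contributes $g^\top(\Sigma-I)^{j-1}g$. A run of $j$ letters $M$ contributes a fixed linear combination of

- $G_0,\dots,G_{j-1}$, if it has no neighboring $X$;
- $J_0,\dots,J_{j-1}$, if it has one neighboring $X$;
- $H_0,\dots,H_{j-1}$, if it has two.

For $|w|<L$, the $X$-runs, the $G_k$ and $J_0$ are constant throughout the family. We use four curves.

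**Curve 1.** Take $H_0=H_0^\circ$, $\zeta=t/H_0^\circ$, $\lambda=(G_0^\circ-\zeta J_1^\circ)/J_0^\circ$ and $h=\lambda/(1-t)$. By (3), $J_1$ is constant. A nonconstant $F_w$ with $|w|<L$ must then involve some $H_k$ with $k\ge1$ or some $J_k$ with $k\ge2$. Hence
$$
(k_X\ge2\text{ and }k_M\ge2)\quad\text{or}\quad(k_X\ge1\text{ and }k_M\ge3). \tag{5}
$$

**Curve 2.** Keep $\lambda$ and $\zeta$ fixed by taking $H_0=t/\zeta^\circ$ and $h=\lambda^\circ/(1-t)$. By (3), $J_0,\dots,J_{L-1}$ are constant. A nonconstant $F_w$ with $|w|<L$ must involve some $H_k$, so
$$
k_X\ge2\text{ and }k_M\ge1. \tag{6}
$$

**Curve 3.** Use the family with $L=2$ and $N_X=1$, keep $h$ and $H_0$ fixed, and hide only $M$. Then $F_\emptyset$ is constant. So is $F_M$, whose entries are $G_0$, $gJ_0$ and $g^2H_0$. Thus $\mathcal W=\{MM\}$.

**Curve 4.** Use the core with $N_X=1$, $N_M=2$, $\mu=8t\mu^\circ$ and $h=\lambda^\circ/\{8t(1-t)\}$. Then $(\lambda,\zeta)=(\lambda^\circ,\zeta^\circ)/(8t)$, so $c$ is constant. Hide only $X$ and take $L=1$. Then $F_\emptyset$ is constant and $\mathcal W=\{X\}$.

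*Proof of Theorem 1(i).* Use Curve 1 with $L=4$. By (5), every word in $\mathcal W$ has length four.

Put $T=n/s$ and $z=d^{4/5}/s$. For $\delta\le1$, the hypothesis gives $T\le\delta\log(1+z)\le z$, and hence $n\le d$. A word of length $k\ge1$ has $\mathcal I(w)\le n^{k+1}d^{-1}\min(d,s^2)^{1-k}$. Since $z\le d$,
$$
\mathcal I_*\le\frac{n^5}{d^4}+\frac{n^5}{ds^6}+\frac nd(1+T)^3
\le\Bigl(\frac Tz\Bigr)^5+\frac{T^5}z+\frac Tz(1+T)^3\le3e^{4T}\,\frac Tz .
$$
If $\delta\le1/(2C+8)$, then $e^{CT}\mathcal I_*\le3\sqrt{1+z}\,\log(1+z)/z\le3$. Apply (4), and decrease $\delta$ if necessary. ∎

*Proof of the lower bounds in Theorem 2.* Use Curve 4 with nothing hidden. Two points at distance of order $n^{-1/2}$ have small Kullback–Leibler divergence, so $R_n\gtrsim1/n$ in all cases. This settles bounded $n$, and also $d\le n$ in (i), $q\le n$ in (iii) and $m\le n$ in (iv).

The risk is nondecreasing in $s$. Padding with independent noise shows that it is nondecreasing in $m$ and $q$. In each case $\rho\ge1$ once a dimension reaches $n^2$. We may therefore assume $s=n\ge s_0$ and $m,q\le n^2$.

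Put $x=m/n$ and $y=q/n$. Hidden blocks now have dimension at least $n$, so
$$
\mathcal I(w)=n\,x^{-k_X}y^{-k_M},\qquad \mathcal I_*\le1+\max_{\mathcal W}\mathcal I(w).
$$
In (i), Curve 1 with $L=4$ and (4) give $R_n\gtrsim\min(1,x^4/n)$. In (iii), Curve 3 gives $\min(1,y^2/n)$. In (iv), Curve 4 gives $\min(1,x/n)$.

In (ii), take $L\ge\max(2,1/\epsilon)$, so that words of length $L$ have $\mathcal I(w)\le1$. By (5) and (6), Curves 1 and 2 give respectively
$$
R_n\gtrsim\min\{1,\ x^2y^2/n,\ xy^3/n\},\qquad R_n\gtrsim\min\{1,\ x^2y/n\}.
$$
The larger of these bounds has the stated order. ∎

*Proof of Theorem 3.* Fix $L\ge\max(3,1/\epsilon)$.

For (a), take $N_X=L+1$, $N_M=1$ and $\mu=1$, and hide only $X$. Choose $h$ so that $c=h(1-t)+2t$ is constant. Choose $g$ by the Vandermonde system above. Every $F_w$ with $|w|<L$ is then constant.

For (b), take $N_X=1$, $g=1/4$ and $N_M=L+1$, and hide only $M$. Replace the formula for $c$ by $c=\frac{13}{32}\mu$. Use a Vandermonde system to keep $H_0,\dots,H_{L-1}$ at their base values while $H_{-1}=\mu^\top S^{-1}\mu\in[1/3,1/2]$ varies. Again every $F_w$ with $|w|<L$ is constant, and the bounds on the eigenvalues and on $\kappa$ still hold. Here $h=1/32$ and $\beta=(S-h\mu\mu^\top)^{-1}(c-h\mu)$, so
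$$
\pi=\eta=\beta^\top\mu=\frac38\cdot\frac{H_{-1}}{1-H_{-1}/32}\in[1/8,1/4].
$$
Also $\alpha=1/8$ and $\gamma>0$. Since $\pi$ has a positive derivative in $H_{-1}$, we can use it as the parameter of the curve.

In both cases, with $T=n/s$,
$$
\mathcal I_*\le T^{L+1}\bigl(s^{L+1}d^{-L}+s^{3-L}d^{-1}\bigr)+(1+T)^Ls/d\le3(1+T)^{L+1}d^{-\epsilon}.
$$
Thus $e^{CT}\mathcal I_*\le3$ when $T\le\delta\log d$ with $\delta$ small, and (4) applies. ∎

## 4. Discussion

Under Assumptions 1 and 2 with $m=q=d$, the results locate the limit of the sparse approach of [1]. For $s_0\le s\le d^{4/5-\epsilon}$, no method can reduce the order $s\log d$ of the sample size, even if only the mediation proportion is wanted. For $s\ge d^{4/5}$, the order is $d^{4/5}$, and sparsity gives no further gain. Near the transition, our optimal procedure uses screening, as [1] suggests, although it screens only the exposures.

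Several questions remain. For $s<n$ we identify the sample complexity but not the full rate. Theorem 2 omits some unequal dimensions in which $m$ or $q$ is $n^{1+o(1)}$. We have not determined the dependence on $\kappa$ as $\kappa\to0$, nor treated several latent pathways. Finally, the results concern orders of magnitude, and we make no claim about performance at the sample sizes used in [1].

## Appendix A. Upper bounds

We may assume that $n$ exceeds a constant. Put $x=\max(1,m/n)$ and $y=\max(1,q/n)$. We use a standard consequence of [13, Theorem 4.6.1]. On any fixed set of $k$ coordinates, the empirical second moment matrix has operator-norm error at most
$$
C\Bigl\{\sqrt{(k+u)/n}+(k+u)/n\Bigr\}\quad\text{with probability at least }1-2e^{-u}. \tag{7}
$$

**Step 1: Error of a product.** For $0\le j\le k$, let $A_j$ be a $d_j\times d_{j+1}$ block of $\Gamma$, where $d_0=d_{k+1}=1$. The blocks may be multiplied by known matrices of bounded norm. Let the $\hat A_j$ be their estimates from independent batches.

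Bounded fourth moments give $\mathbb E\{u^\top(\hat A_j-A_j)v\}^2\lesssim\|u\|^2\|v\|^2/n$ for fixed $u,v$. Summing over a basis gives $\mathbb E\|\hat A_jv\|^2\lesssim(1+d_j/n)\|v\|^2$. Apply these two bounds conditionally to each term of
$$
\hat A_0\cdots\hat A_k-A_0\cdots A_k=\sum_jA_0\cdots A_{j-1}(\hat A_j-A_j)\hat A_{j+1}\cdots\hat A_k .
$$
For fixed $k$, the mean squared error of the product is at most a constant times
$$
\frac1n\prod_{j=1}^k(1+d_j/n). \tag{8}
$$

**Step 2: Theorem 2(i)–(iii).** After clipping, every operation in Algorithm 1 is Lipschitz. By (8), the estimates of $G_k$, $J_k$ and $H_k$ have mean squared errors of order at most
$$
y^{k+1}/n,\qquad xy^{k+1}/n,\qquad x^2y^{k+1}/n,
$$
respectively. The first formula in (2) therefore has risk $O(x^2y^2/n)$, which proves (i) and (iii). The second has risk $O((x^2y+xy^3)/n)$. Using the better of the two proves (ii).

**Step 3: Theorem 2(iv).** Here $y=1$. The second fraction in (2) equals $\zeta$, and $\lambda=(G_0-\zeta J_1)/J_0$. One third of the sample thus yields clipped estimates $\hat\lambda\ge0$ and $\hat\zeta$ with mean squared errors $O(x/n)$.

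By (1), $H_0=\|(\lambda I+\zeta S)^{-1}c\|^2$, and this expression is Lipschitz in $(\lambda,\zeta)$ on the clipped range. Since $\pi=\zeta H_0$, it suffices to estimate $\|U^{-1}c\|^2$ with mean squared error $O(1/n)$, where $U=\hat\lambda I+\hat\zeta S$.

From the second third, form an empirical covariance $\tilde S$ and clip its eigenvalues to $[1/K,K]$. Clipping at most doubles the operator-norm error. Put $\tilde U=\hat\lambda I+\hat\zeta\tilde S$ and $L=\lceil1/\epsilon\rceil$. Then
$$
v:=\sum_{k<L}(I-\tilde U^{-1}U)^k\tilde U^{-1}c=U^{-1}c-(I-\tilde U^{-1}U)^LU^{-1}c .
$$
All these vectors are bounded. By (7),
$$
\mathbb E\bigl(\|v\|^2-\|U^{-1}c\|^2\bigr)^2\lesssim\mathbb E\|\tilde S-S\|^{2L}\lesssim(q/n)^L\le1/n .
$$
Given the first two thirds, $\|v\|^2$ is a sum of boundedly many products of the type in Step 1, with inner dimensions $q\le n$. The last third estimates it with mean squared error $O(1/n)$.

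**Step 4: Theorem 1(ii).** Estimates lie in $[0,1]$, so uniform convergence in probability suffices. After passing to subsequences, there are three cases.

*Case 1: $n/d^{4/5}\to\infty$.* Apply Step 2, which does not use sparsity.

*Case 2: $n/(s\log d)\to\infty$.* By (7) and a union bound, the largest operator-norm error $\Delta$ of the empirical matrix $\hat\Gamma$ on sets of at most $4s+1$ coordinates is $o_P(1)$.

Regress $Y$ on $(X,M)$ by least squares over $2s$-sparse vectors. Let $e$ be the coefficient error, padded with a zero in the $Y$ coordinate, and let $u=(1,-\gamma a,-\eta b)$. Optimality gives $e^\top\hat\Gamma e\le2e^\top\hat\Gamma u$, while $e^\top\Gamma u=0$. Hence $(1/K-\Delta)\|e\|\le2\Delta\|u\|$, and $\gamma a$ is estimated consistently.

The same argument applied to the regression of $Y$ on $X$ estimates $\tau a$. Now use $\pi=1-\|\gamma a\|/\|\tau a\|$.

*Case 3: both ratios are bounded.* With $T=n/s$ and $z=d^{4/5}/s$, we have $\log(1+z)\ll T\lesssim\min(z,\log d)$. It follows that $z$, $T$ and $d$ tend to infinity and that $z=d^{o(1)}$. Eventually $d^{4/5-o(1)}=s\le n\le d$.

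Put $\theta=K^{-3}/3$. On the first half of the sample, select the exposures $\hat{\mathcal S}=\{j:|\hat g_j|\ge\theta/\sqrt s\}$. Let $\mathcal S$ be the support of $a$. Then
$$
\|g_{\mathcal S}\|\ge a^\top g\ge3\theta,\qquad \|\hat g_{\mathcal S\setminus\hat{\mathcal S}}\|\le\theta,\qquad \mathbb E\|\hat g_{\mathcal S}-g_{\mathcal S}\|^2\lesssim1/T .
$$
So $\|g_{\hat{\mathcal S}}\|\ge\theta$ with probability tending to one.

Only $O(s)$ coordinates have $|g_j|\ge\theta/(2\sqrt s)$. By Bernstein's inequality, each other coordinate is selected with probability at most $2e^{-\delta'T}$, where $\delta'>0$ depends on $K$. Hence $|\hat{\mathcal S}|=O_P(s+de^{-\delta'T})$.

Run Algorithm 1 on the second half with the selected exposures and all mediators, clipping the estimate of $\|g_{\hat{\mathcal S}}\|^2$ below at $\theta^2$. This is valid because $\operatorname{Cov}(M,X_{\hat{\mathcal S}})=\mu g_{\hat{\mathcal S}}^\top$. On the event $\|g_{\hat{\mathcal S}}\|\ge\theta$, the first formula in (2) has conditional risk
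$$
O\bigl((1+|\hat{\mathcal S}|/n)^2d^2/n^3\bigr)=O_P\bigl(d^2/n^3+z^5e^{-2\delta'T}\bigr)=o_P(1).\qquad∎
$$

## Appendix B. Proof of Proposition 2

It suffices to bound $\frac d{dt}\mathbb E_{\bar P_t}\phi$ uniformly over smooth, compactly supported tests $0\le\phi\le1$. In this appendix, all matrix and tensor norms are Hilbert–Schmidt norms.

Stack the latent vectors of the $n$ subjects as the rows of $\Xi=(\xi_{iu})$. Each hidden part $\Xi_A$ has at least $L$ zero columns, which we call *spare*. Let $f(\Xi)$ be the expectation of $\phi$ over the matrices $V_A$ and the noise, defined also for nonzero spare columns. This function has bounded derivatives of every order. By Haar invariance, it is unchanged when $\Xi_A$ is multiplied on the right by an orthogonal matrix.

For columns $u,v$, put $\Delta_{uv}=\sum_{i=1}^n\partial_{iu}\partial_{iv}$. For a word $w$ of length $1\le k\le L$, choose distinct spare columns $l_1,\dots,l_k$, with $l_j$ in block $w_j$. For core columns $u,v$, define
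$$
P_w(u,v)=\mathbb E\,\Delta_{ul_1}\Delta_{l_1l_2}\cdots\Delta_{l_kv}f(\Xi),\qquad
Q_w=\mathbb E\,\Delta_{l_1l_2}\Delta_{l_2l_3}\cdots\Delta_{l_kl_1}f(\Xi).
$$
For $k=1$, the second expression means $\mathbb E\Delta_{l_1l_1}f$. By invariance, the choice of spare columns is immaterial. Put $P_\emptyset(u,v)=\mathbb E\Delta_{uv}f$. The heat equation for the Gaussian density gives
$$
\frac d{dt}\mathbb E_{\bar P_t}\phi=\frac12\langle\dot\Lambda,P_\emptyset\rangle. \tag{9}
$$
We first bound $P_w$ and $Q_w$ for nonempty words, and then express (9) through them.

**Step 1: The likelihood of one group.** Given $\Xi$, the data in different groups are independent. Relative to pure noise, group $j$ of block $A$ has density
$$
\ell_j(\Xi)=\frac1{p_A}\sum_{\text{slots}}\mathbb E_O\,\mathcal L_{\Xi_AO^\top/\sqrt\nu}(W_{\rm slot}),\qquad
\mathcal L_\theta(W)=e^{\langle\theta,W\rangle-\|\theta\|^2/2}.
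$$
Write $\mathbb E_0$ for expectation under pure noise. The density has three properties.

(a) It is even in each column of $\Xi_A$, by Haar invariance.

(b) It is at least $e^{-\|\Xi\|^2/(2\nu)}$, by Jensen's inequality and $\mathbb EO=0$.

(c) For any tensor $\Theta$ of order $1\le k'\le2L$,
$$
\mathbb E_0\langle\Theta,\nabla^{k'}\ell_j\rangle=0,\qquad
\mathbb E_0\langle\Theta,\nabla^{k'}\ell_j\rangle^2\le C\nu^{-k'}p_A^{-1}e^{3\|\Xi\|^2/(2\nu)}\|\Theta\|^2 .
$$

To prove (c), write $\langle\Theta,\nabla_\theta^{k'}\mathcal L_\theta\rangle=\mathcal L_\theta\mathcal H$, where $\mathcal H$ is the contraction of $\Theta$ with the Hermite tensor of $W-\theta$. Under $N(\theta,I)$, the polynomial $\mathcal H$ is centered and has second moment at most $k'!\,\|\Theta\|^2$.

Gaussian hypercontractivity [14, Theorem 5.10] bounds the $L^4$ norm of a polynomial of degree $k'$ by $3^{k'/2}$ times its $L^2$ norm. Since $\mathbb E_\theta\mathcal L_\theta^2=e^{3\|\theta\|^2}$, Cauchy–Schwarz gives
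$$
\mathbb E_0(\mathcal L_\theta\mathcal H)^2=\mathbb E_\theta(\mathcal L_\theta\mathcal H^2)\le Ce^{3\|\theta\|^2/2}\|\Theta\|^2 .
$$
The map $\Xi_A\mapsto\Xi_AO^\top/\sqrt\nu$ is $\nu^{-1/2}$ times an isometry, which contributes the factor $\nu^{-k'}$. Averaging over $O$ cannot increase the second moment. Averaging over the $p_A$ independent, centered slot terms contributes $p_A^{-1}$. This proves (c).

**Step 2: Derivatives in spare columns.** Fix $\Xi$ with zero spare columns. Let $\mathcal T_w(\Xi)$ be the tensor of order $2k$ obtained by differentiating $f$ twice in each of the columns $l_1,\dots,l_k$.

Apply the product rule to $f=\mathbb E_0[\phi\prod_j\ell_j]$. By (a), a term vanishes unless both derivatives in each spare column fall on the same group. Hence
$$
\mathcal T_w(\Xi)=\mathbb E\Bigl[\phi\sum_\psi U_\psi\Bigm|\Xi\Bigr].
$$
Here $\psi$ assigns each $l_i$ to a group of its block. The tensor $U_\psi$ is the product, over groups $j$ in the range of $\psi$, of the assigned derivatives of $\ell_j$ divided by $\ell_j$.

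Given $\Xi$, these factors are independent and centered. So $U_\psi$ and $U_{\psi'}$ are uncorrelated unless the two maps have the same range, and at most $k^k$ maps share a range.

By (b) and (c), a factor of order $k'$ in block $A$ has covariance operator at most $C\nu^{-k'}p_A^{-1}e^{2\|\Xi\|^2/\nu}I$. These bounds multiply under tensor products of independent factors. At most $C\prod_A\nu^{e_A}$ maps use $e_A$ groups of each block $A$. Testing against a unit tensor and using $|\phi|\le1$, we get
$$
\|\mathcal T_w(\Xi)\|^2\le Ce^{2k\|\Xi\|^2/\nu}\prod_{A:\,k_A\ge1}\ \sum_{e_A=1}^{k_A}(\nu p_A)^{-e_A}\nu^{-2(k_A-e_A)} .
$$
Now $\nu p_A\asymp d_A$ and $\nu\asymp s$. The chi-square moment generating function gives $\mathbb Ee^{2k\|\Xi\|^2/\nu}\le e^{Cn/s}$ for $s\ge s_0$. Therefore
$$
\mathbb E\|\mathcal T_w\|^2\le Ce^{Cn/s}\,\mathcal I(w)/n^{k+1}.
$$

Let $\varphi$ be the Gaussian density of the core columns. Two integrations by parts give
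$$
P_w(u,v)=\mathbb E\sum_{i_0,\dots,i_k}\frac{\partial_{i_0u}\partial_{i_kv}\varphi}{\varphi}\ \mathcal T_w(i_0,i_1;\,i_1,i_2;\,\dots;\,i_{k-1},i_k).
$$
The sum involves $n^{k+1}$ distinct entries of $\mathcal T_w$. Each coefficient has a bounded second moment, because $\Lambda$ is uniformly positive definite. Similarly, $Q_w$ is the expectation of a sum of $n^k$ distinct entries. Cauchy–Schwarz yields
$$
P_w(u,v)^2\le Ce^{Cn/s}\,\mathcal I(w),\qquad Q_w^2\le Ce^{Cn/s}\,\mathcal I(w)/n. \tag{10}
$$

**Step 3: A recursion from rotational invariance.** The following identity is of the Schwinger–Dyson type used in random matrix theory. Let $|w|=k<L$. Let $u$ be a core column of a hidden block $A$, and let $l$ be a spare column of $A$ different from $l_1,\dots,l_k$. Invariance under rotations of the pair $(u,l)$ gives
$$
\sum_i\xi_{il}\,\partial_{iu}f=\sum_i\xi_{iu}\,\partial_{il}f .
$$
Apply $\mathcal D=\Delta_{ll_1}\Delta_{l_1l_2}\cdots\Delta_{l_kv}$ to both sides, with $\mathcal D=\Delta_{lv}$ when $k=0$. The index $l$ occurs once in $\mathcal D$, and the index $u$ occurs only if $v=u$. The product rule therefore gives
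$$
\sum_i\xi_{il}\,\partial_{iu}\mathcal Df+\Delta_{ul_1}\cdots\Delta_{l_kv}f
=\sum_i\xi_{iu}\,\partial_{il}\mathcal Df+\mathbf 1_{\{u=v\}}\Delta_{ll_1}\cdots\Delta_{l_kl}f .
$$
For $k=0$, the two products of operators are $\Delta_{uv}$ and $\Delta_{ll}$.

Take expectations. The first sum vanishes because column $l$ is zero. Gaussian integration by parts turns the sum on the right into $\sum_{u'}\Lambda_{uu'}\mathbb E\Delta_{u'l}\mathcal Df$. Thus
$$
P_w(u,v)=\sum_{u'}\Lambda_{uu'}P_{Aw}(u',v)+\mathbf 1_{\{u=v\}}Q_{Aw}.
$$
Reversing a word transposes $P_w$ and leaves $Q_w$ unchanged. In matrix form we therefore have both
$$
P_w=\Pi_0P_w+\sum_{A\in\mathcal A}\Pi_A(\Lambda P_{Aw}+Q_{Aw}I),\qquad
P_w=P_w\Pi_0+\sum_{A\in\mathcal A}(P_{wA}\Lambda+Q_{wA}I)\Pi_A. \tag{11}
$$

**Step 4: Summing the recursion.** Starting from $P_\emptyset$, apply the first identity in (11) until $\Pi_0$ stands immediately to the left of $P$. Then apply the second until $\Pi_0$ also stands immediately to its right. Stop any branch whose word reaches length $L$.

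For each word $w$ of length $k<L$ and each $0\le j\le k$, this produces exactly one term in which $j$ letters were added on the left:
$$
\Pi_{w_j}\Lambda\cdots\Pi_{w_1}\Lambda\ \Pi_0P_w\Pi_0\ \Lambda\Pi_{w_k}\cdots\Lambda\Pi_{w_{j+1}} .
$$
Its inner product with $\dot\Lambda$ equals the inner product of $P_w$ with the product defining $F_w$, after the $(j+1)$th factor $\Lambda$ is replaced by $\dot\Lambda$. Summing over $j$ gives $\langle\dot F_w,P_w\rangle$. Hence (9) becomes
$$
\frac d{dt}\mathbb E_{\bar P_t}\phi=\frac12\sum_{|w|<L}\langle\dot F_w,P_w\rangle+\mathcal R .
$$
The remainder $\mathcal R$ is a finite linear combination, with bounded coefficients, of entries of $P_w$ with $|w|=L$ and of the numbers $Q_w$ with $1\le|w|\le L$.

Words with constant $F_w$, including the empty word, contribute nothing to the sum. By (10), the squared derivative is at most $Ce^{Cn/s}\mathcal I_*$. Integrating over $t$ and taking the supremum over $\phi$ proves the proposition. ∎
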